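# Conditions for norm convergence of the regularized penalty method in non-coercive parabolic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kaplan and Tichatschke proved weak convergence of a regularized penalty method for convex parabolic control problems with terminal observation and without control cost. We assume a Slater condition and a summability condition on the parameters, both implied by their hypotheses. The same method is then shown to converge in norm if the constraints act separately at each instant and the control sets are bounded and rotund, for instance balls in $L_q$, $2\le q<\infty$. The optimal control need not be unique or bang-bang. For bounded boxes, norm convergence is proved in two situations: the equation is null controllable from measurable sets and the state constraints are inactive at almost all times; or the state constraints are pointwise, and the control bounds and one optimal control are continuous almost everywhere. For time-local constraints and bounded controls, an algebraic rate holds if one optimal control keeps a margin near the final time. Examples show that neither rotundity nor locality in time can be omitted from the first result.

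**Keywords:** Proximal point methods, penalty methods, ill-posed parabolic control problems, state constraints, strong convergence.

## 1. Introduction

This paper is concerned with norm convergence of a proximal penalty method for ill-posed convex control problems. The state equation is linear and parabolic, controls and states are constrained, and the objective functional depends on the final state only.

The method is due to Kaplan, Tichatschke (1998), cited below as KT; for elliptic problems see Hettich, Kaplan, Tichatschke (1997). Theorems 4.1 and 4.2 of KT state that, under a Slater condition, the iterates converge weakly to an optimal process.

For proximal methods in general this cannot be improved (Güler, 1991). The classical criteria for norm convergence require strong convexity, compactness, symmetry, or a solution set with interior points; see Bruck (1975), Brézis, Lions (1978) and, for penalty schemes, Attouch, Czarnecki, Peypouquet (2011), Czarnecki, Noun, Peypouquet (2016). Our problem has in general none of these properties. Weak convergence to a bang-bang control is automatically strong (Visintin, 1984), but the method was designed for problems without the bang-bang property.

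The usual remedy is to change the algorithm, as in Solodov, Svaiter (2000) or Sumin (2016). Pörner, Wachsmuth (2016) report that they could not prove strong convergence of the proximal point method for box-constrained control problems. They turn to a Bregman iteration, and prove its strong convergence, without state constraints, under uniqueness or under source and active set conditions.

Here the algorithm is left unchanged. We assume solvability, a Slater condition and a summability condition, all of which follow from the hypotheses of either theorem of KT. Our Slater condition also admits pointwise state constraints in two and three dimensions, which are excluded there. Under these assumptions we prove the following.

- If the constraints are local in time and the control sets are bounded and rotund, the iterates converge in norm (Theorem 4.2). This is the main result. The target and the convex sets constraining the state are arbitrary, the coefficients may depend on time, and nothing is assumed about the optimal controls.
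- For time-local constraints and bounded controls, the convergence has an algebraic rate if one optimal control keeps a margin near the final time (Theorem 4.3).
- Boxes are not rotund. For bounded boxes, norm convergence holds under a controllability property if the state constraints are inactive at almost all times (Theorem 4.4). It also holds for pointwise state constraints if the control bounds and one optimal control are continuous almost everywhere (Theorem 4.5).

Two examples in Section 4.3 show that, in the full generality of KT, norm convergence fails.

The idea is to turn the oscillations of the iterates into oscillations of exactly optimal controls, and to show that this contradicts Fejér monotonicity. Several ingredients are borrowed. Lemma 4.4 varies the proof that the projections of a Fejér sequence onto its target set converge (Bauschke, Combettes, 2017, Chapter 5). Correcting a trajectory on a measurable set where the control constraint is inactive is the standard argument for the bang-bang property of time-optimal controls (Fattorini, 1964; Apraiz, Escauriaza, Wang, Zhang, 2014). The use of denting points comes from the extensions of Visintin's theorem in Balder (1991) and Amrani, Castaing, Valadier (1992); see also Lin, Lin, Troyanski (1988). Lemma 4.6 adapts the sweeping of mass from potential theory.

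## 2. Statement of the control problem

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded domain of class $C^2$, and put $Q=\Omega\times]0,T[$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $U=L_2(Q)$, $\|\cdot\|_q$ for the norm of $L_q(\Omega)$, and $|E|$ for the Lebesgue measure of $E$. The letter $c$ denotes positive constants independent of the iteration indices.

The state equation is
$$Ly:=\frac{\partial y}{\partial t}+Ay=u\ \text{ in }Q,\qquad y(0)=0,\qquad y=0\ \text{ on }\partial\Omega\times]0,T[, \tag{1}$$
where
$$Ay=-\sum_{i,j=1}^n\frac{\partial}{\partial x_i}\Big(a_{ij}(x,t)\frac{\partial y}{\partial x_j}\Big)+a_0(x,t)y. \tag{2}$$
Here $a_{ij},a_0\in C^2(\bar Q)$, $a_0\ge0$, and $(a_{ij})$ is uniformly positive definite. The solution of (1) is denoted by $\mathcal Tu$. The operator $\mathcal T$ is an isometry of $U$ onto
$$Y=\{y\in L_2(0,T;H^2(\Omega)\cap H_0^1(\Omega)):\ \partial y/\partial t\in U,\ y(0)=0\},\qquad \|y\|_Y=\|Ly\|.$$
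Pairs $z=(y,u)$ belong to the Hilbert space $\Xi=Y\times U$.

Given $y_d\in L_2(\Omega)$ and closed convex sets $U_{ad}\subset U$, $G\subset Y$, we consider

**Problem (P):**
$$\text{minimize } J(u)=\|(\mathcal Tu)(T)-y_d\|_2^2\quad\text{subject to } u\in U_{ad},\ \mathcal Tu\in G. \tag{3}$$

Controls satisfying both constraints are called feasible. Let $J^*$ be the optimal value and $U^*$ the set of optimal controls. The optimal final state is the projection of $y_d$ onto the convex set of feasible final states. Hence
$$\|(\mathcal Tu-\mathcal Tu^*)(T)\|_2^2\le J(u)-J^*\qquad(u\text{ feasible},\ u^*\in U^*). \tag{4}$$
In particular, all optimal controls have the same final state, and every feasible control with this final state is optimal.

We use the following standard facts. For (F1) and (F2) see Ladyzhenskaya, Solonnikov, Ural'tseva (1968), Lemma II.3.3 and Theorems III.7.1, III.10.1, IV.9.1; for (F3) see Aronson (1968).

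**(F1)** For $2\le p<\infty$ the operator $\mathcal T:L_p(Q)\to W_p^{2,1}(Q)$ is bounded. The space $Y$ is embedded continuously in $C([0,T];H_0^1(\Omega))$ and, by the Aubin–Lions lemma, compactly in $L_2(0,T;L_\infty(\Omega))$.

**(F2)** If $u$ ranges over a bounded subset of $L_\infty(0,T;L_2(\Omega))$, then $\mathcal Tu$ is bounded in a Hölder space on $\bar Q$. If $u$ ranges over a bounded subset of $L_\infty(Q)$, the same is true of the spatial gradient of $\mathcal Tu$.

**(F3)** The Green function of (1) satisfies, for $t>t'$,
$$0\le\Gamma(x,t;x',t')\le c(t-t')^{-n/2}\exp\Big(-\frac{|x-x'|^2}{c(t-t')}\Big). \tag{5}$$

If $f$ ranges over a bounded subset of $C^{0,\lambda}(\bar\Omega)$, then $|f|\ge\|f\|_\infty/2$ on a set of measure at least $c\|f\|_\infty^{3/\lambda}$. Therefore
$$\|f\|_\infty\le c\|f\|_p^{p\lambda/(p\lambda+3)}\qquad(1\le p<\infty). \tag{6}$$

**ASSUMPTION 2.1** *Problem (P) is solvable, and for some $\tilde u\in U_{ad}$ one of the following conditions holds.*

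**(S1)** *$\mathcal T\tilde u$ is an interior point of $G$ in $Y$.*

**(S2)** *$U_{ad}$ is bounded in $L_\infty(0,T;L_2(\Omega))$, $G=\{y\in Y:\psi_1\le y\le\psi_2\}$, and $\psi_1<\mathcal T\tilde u<\psi_2$ on $\bar Q$. Each $\psi_j$ is Lipschitz continuous on $\bar Q$ or identically infinite.*

Condition (S1) is that of KT. It cannot hold for finite pointwise bounds if $n\ge2$, since $Y$ then contains unbounded functions.

Under (S1) we put $\mu=1$. Under (S2) we put $\mu=\lambda/(1+\lambda)$, where $\lambda\in]0,1]$ is such that the functions $(\mathcal Tu)(t)$, $u\in U_{ad}$, $t\in[0,T]$, are bounded in $C^{0,\lambda}(\bar\Omega)$. By (F2), one can take $\mu=1/2$ if $U_{ad}$ is bounded in $L_\infty(Q)$.

## 3. The regularized penalty method (RP-method)

Let $r_i,\epsilon_i,\chi_i,\delta_i$ be positive numbers with $r_i<1$ and $\chi_i\le2$, and let $u^0\in U_{ad}$. Define
$$J_r(y,u)=\|y(T)-y_d\|_2^2+\frac1r\|Ly-u\|^2. \tag{7}$$

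**Method** (KT). Step $i=1,2,\dots$ consists of the following operations.

a) Put $u^{i,0}=u^{i-1}$ and $s=1$.

b) Let $\hat z^{i,s}$ minimize $J_{r_i}(y,u)+\frac{\chi_i}{2}\|u-u^{i,s-1}\|^2$ on $G\times U_{ad}$. Find $z^{i,s}=(y^{i,s},u^{i,s})\in G\times U_{ad}$ with
$$\|z^{i,s}-\hat z^{i,s}\|_\Xi\le\epsilon_i/\chi_i. \tag{8}$$

c) If $\|u^{i,s}-u^{i,s-1}\|>\delta_i$, increase $s$ by one and return to b). Otherwise finish the step with $s(i)=s$ and $u^i=u^{i,s}$.

The functional in b) is continuous and strongly convex on $\Xi$ (KT, Lemma 4.2), so $\hat z^{i,s}$ is well defined. Our only requirement on a run of the method is
$$s(i)<\infty\ \text{ for all } i,\qquad \sum_{i=1}^\infty s(i)\,\frac{r_i^\mu+\epsilon_i}{\chi_i}<\infty. \tag{9}$$

Lemma 4.3 shows that the parameter rules of KT imply (9). The test in c) is not used in the other convergence proofs. Hence (9) can also be enforced by limiting the number of inner steps; for example, take $\chi_i=1$, $r_i=\epsilon_i=2^{-i}$ and at most $i$ inner steps.

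## 4. Norm convergence of the RP-method

Assumption 2.1 is in force throughout. We number the iterates $z^{i,s}$, $s\ge1$, consecutively as $z_k=(y_k,u_k)$, $k\ge1$, and put $u_0=u^0$. The exact minimizers are $\hat z_k=(\hat y_k,\hat u_k)$. If the index $k$ belongs to Step $i$, we write
$$\gamma_k=(r_i^\mu+\epsilon_i)/\chi_i. \tag{10}$$
Thus (9) gives $\sum_k\gamma_k<\infty$. Four auxiliary statements come first.

**LEMMA 4.1** *Let $\beta=2\mu/(1+\mu)$, $(y,u)\in G\times U_{ad}$ and $d=\|Ly-u\|$. There is $\sigma\in[0,1]$ with $\sigma\le cd^\beta$ such that $u'=(1-\sigma)u+\sigma\tilde u$ is feasible. Moreover,*
$$J_r(y,u)\ge J^*-c_0r^\mu\qquad(0<r<1). \tag{11}$$
*The constants $c,c_0$ do not depend on $y,u,r$.*

**Proof** Put $\tilde y=\mathcal T\tilde u$ and note that $\|\mathcal Tu-y\|_Y=d$. We may assume $d>0$.

Under (S1), let $G$ contain the closed ball of radius $\rho$ about $\tilde y$, and take $\sigma=d/(d+\rho)$. Then
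$$\mathcal Tu'=(1-\sigma)y+\sigma\Big(\tilde y+\frac\rho d(\mathcal Tu-y)\Big)\in G.$$

Under (S2), choose $\rho>0$ with $\psi_1+\rho\le\tilde y\le\psi_2-\rho$. Put $f=\max\{\mathcal Tu-\psi_2,\ \psi_1-\mathcal Tu,\ 0\}$ and $h=\max_{\bar Q}f$. Since $H_0^1(\Omega)\hookrightarrow L_6(\Omega)$, we have $\|f(t)\|_6\le\|(\mathcal Tu-y)(t)\|_6\le cd$ for all $t$. By (6), $h\le cd^{2\lambda/(2\lambda+1)}=cd^\beta$. For $\sigma=h/(h+\rho)$ we have $(1-\sigma)h=\sigma\rho$, so $u'$ is feasible.

In both cases convexity gives
$$\sqrt{J^*}\le\sqrt{J(u)}+\sigma\sqrt{J(\tilde u)}\le\|y(T)-y_d\|_2+c(d+d^\beta).$$
Using $j^2\ge J^*+2\sqrt{J^*}(j-\sqrt{J^*})$ with $j=\|y(T)-y_d\|_2$, we get
$$J_r(y,u)\ge J^*-c(d+d^\beta)+d^2/r.$$
Young's inequality yields (11), because $\beta/(2-\beta)=\mu\le1$. □

Put $\Delta_k=J_{r_i}(\hat z_k)-J^*+c_0r_i^\mu\ge0$. For $v\in U^*$, the minimality of $\hat z_k$ and the convexity of $J_{r_i}$ give
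$$J_{r_i}(\hat z_k)+\frac{\chi_i}2\|\hat u_k-u_{k-1}\|^2+\frac{\chi_i}2\|\hat u_k-v\|^2\le J^*+\frac{\chi_i}2\|u_{k-1}-v\|^2.$$
Since $\chi_i\le2$, it follows that
$$\|\hat u_k-v\|^2+\|\hat u_k-u_{k-1}\|^2+\Delta_k\le\|u_{k-1}-v\|^2+2c_0r_i^\mu/\chi_i. \tag{12}$$
By (8) we also have
$$\|u_k-v\|^2\le\|\hat u_k-v\|^2+2(\epsilon_i/\chi_i)\|u_k-v\|. \tag{13}$$

**LEMMA 4.2** *Let (9) hold. For each $R$ there is $c_R$ such that*
$$\|u_k-v\|^2+\Delta_k\le\|u_{k-1}-v\|^2+c_R\gamma_k\qquad(v\in U^*,\ \|v\|\le R). \tag{14}$$
*There are feasible controls $u_k'$ with*
$$\|u_k'-u_k\|+\|\mathcal Tu_k'-y_k\|_Y\le c\gamma_k^{1/2},\qquad J(u_k')\le J^*+\Delta_k+c\gamma_k^{1/2}. \tag{15}$$
*The sequence $\{z_k\}$ converges weakly to an optimal process $\bar z=(\bar y,\bar u)$.*

**Proof** Let $M_k=\max\{1,\|u_k-v\|\}$. By (12) and (8), $M_k\le M_{k-1}+(c_0+1)\gamma_k$. So $\{u_k\}$ is bounded, and (14) follows from (12) and (13). Consequently $\sum\Delta_k<\infty$, and $\|u_k-v\|$ converges for each $v\in U^*$.

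In particular $J_{r_i}(\hat z_k)$ is bounded, whence $d_k=\|L\hat y_k-\hat u_k\|\le cr_i^{1/2}$. Since $\beta\ge\mu$,
$$d_k+d_k^\beta\le cr_i^{\mu/2}\le c\gamma_k^{1/2}.$$
Lemma 4.1, applied to $\hat z_k$, gives a feasible $u_k'$ with $\|(\mathcal Tu_k',u_k')-\hat z_k\|_\Xi\le c\gamma_k^{1/2}$. Together with (8) and $\|\hat y_k(T)-y_d\|_2^2\le J^*+\Delta_k$, this proves (15).

By (15), all weak cluster points of $\{u_k\}$ are optimal. The lemma of Opial (1967) gives $u_k\rightharpoonup\bar u\in U^*$, and then $y_k\rightharpoonup\mathcal T\bar u$ by (15). □

**LEMMA 4.3** *The hypotheses of Theorem 4.1 of KT, as well as those of Theorem 4.2 of KT, imply Assumption 2.1 with (S1), and condition (9).*

**Proof** In both theorems (P) is solvable and (S1) holds, and the parameters satisfy $\sum(r_i+\epsilon_i)/\chi_i<\infty$. It is proved there that $s(i)<\infty$, that the iterates are bounded, and that
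$$\|u^{i,s}-u^*\|\le\rho_i\qquad(1\le s<s(i)).$$
Here $u^*\in U^*$ is fixed and $\rho_i\ge\rho_1>0$; in their Theorem 4.1, $\rho_i$ is the constant $d_1$. Each of their conditions (49), (77), (80) implies $\delta_i>\epsilon_i/\chi_i$ and
$$(\delta_i-\epsilon_i/\chi_i)^2\ge c'r_i^\vartheta/\chi_i+2\sqrt3\,\rho_i\epsilon_i/\chi_i$$
with constants $c'>0$ and $\vartheta<1$.

For $s<s(i)$ we have $\|\hat u^{i,s}-u^{i,s-1}\|\ge\delta_i-\epsilon_i/\chi_i$. For large $i$ we also have $c'r_i^\vartheta\ge(2c_0+1)r_i$. Then (12) and (13) give
$$\|u^{i,s}-u^*\|^2\le\|u^{i,s-1}-u^*\|^2-(r_i+\rho_1\epsilon_i)/\chi_i\qquad(1\le s<s(i)).$$
For $s=s(i)$ the squared distance increases by at most $c(r_i+\epsilon_i)/\chi_i$, which is summable. Adding these inequalities, we obtain $\sum(s(i)-1)(r_i+\epsilon_i)/\chi_i<\infty$. □

From now on (9) is assumed, and we write
$$e_k=u_k-\bar u,\qquad e_k'=u_k'-\bar u,\qquad w_k=\mathcal Te_k'.$$
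These sequences tend weakly to zero, and $\|e_k-e_k'\|\to0$. By (15), $\|e_k\|\to0$ implies $z_k\to\bar z$ in $\Xi$.

**LEMMA 4.4** *For every bounded sequence $\{v_k\}\subset U^*$,*
$$\limsup_{k\to\infty}\langle e_k,v_k\rangle\le0.$$
*The same holds along subsequences.*

**Proof** Let $\ell=\lim\|e_k\|$ and $R=\sup\|v_k\|$. Summing (14) from $k+1$ to $m$ with $v=v_k$, we get
$$\|e_m\|^2-2\langle e_m,v_k-\bar u\rangle\le\|e_k\|^2-2\langle e_k,v_k-\bar u\rangle+c_R\sum_{j>k}\gamma_j.$$
Let $m\to\infty$ with $k$ fixed. Then
$$2\langle e_k,v_k-\bar u\rangle\le\|e_k\|^2-\ell^2+c_R\sum_{j>k}\gamma_j.$$
The right-hand side and $\langle e_k,\bar u\rangle$ tend to zero. □

### 4.1. The case of constraints which are local in time

We call the constraints *local in time* if
$$U_{ad}=\{u\in U:u(t)\in C(t)\text{ for a.e. }t\},\qquad G=\{y\in Y:y(t)\in K(t)\text{ for all }t\}. \tag{16}$$
Here $C(t)\subset L_2(\Omega)$ and $K(t)\subset H_0^1(\Omega)$ are closed and convex, and $\{t:u(t)\in C(t)\}$ is supposed to be measurable for each $u\in U$. Pointwise state constraints, bounds on norms of $y(t)$ and terminal constraints have this form.

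Let $C\subset L_2(\Omega)$ be closed and convex, and let $v\in C$.

- The point $v$ is an *inner point with margin* $\eta>0$ if $v+h\in C$ whenever $\|h\|_\infty\le\eta$.
- It is a *denting point* if, for each $\varepsilon>0$, it lies outside the closed convex hull of $\{w\in C:\|w-v\|_2\ge\varepsilon\}$. Denting points are extreme points.

We call $C$ *rotund* if each of its points is an inner point or a denting point.

The balls $\{v:\|v\|_q\le m\}$, $2\le q<\infty$, are rotund. Indeed, points with $\|v\|_q<m$ are inner points, and the case $m=0$ is trivial. If $\|v\|_q=m>0$, let $\ell$ be the norming functional of $v$ in the dual of $L_q(\Omega)$. By uniform convexity, the points of the ball with $\|w-v\|_2\ge\varepsilon$ lie in $\{w:\|w\|_q\le m,\ \ell(w)\le m-\delta\}$ for some $\delta>0$. This set is convex and weakly compact in $L_q(\Omega)$, hence closed in $L_2(\Omega)$, and it does not contain $v$.

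For $u\in U$, the set of $t$ at which $u(t)$ is an inner point of $C(t)$ with margin $\eta$ is measurable, since it suffices to test a countable $L_2$-dense family of functions $h$. Let $\tau^*$ be the supremum of all $\tau\in[0,T]$ with the following property: for some $u^*\in U^*$, the point $u^*(t)$ is an inner point of $C(t)$ on a subset of $]\tau,T[$ of positive measure. If there is no such $\tau$, put $\tau^*=0$.

**THEOREM 4.1** *Let Assumption 2.1 and (9) hold, and let the constraints be local in time. Then $u_k\to\bar u$ in the norm of $L_2(\Omega\times]0,\tau[)$ for each $\tau<\tau^*$.*

No boundedness of the sets $C(t)$ is required here. If $U_{ad}=U$, for instance, then $\tau^*=T$.

**Proof** There are $u^*\in U^*$, $\eta>0$ and a set $F\subset]\tau,T[$ of positive measure on which $u^*(t)$ is an inner point with margin $\eta$. By (F1), $w_k\to0$ in $L_2(0,T;L_\infty(\Omega))$. Hence, for large $k$, the set
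$$F_k=\{t\in F:\|w_k(t)\|_\infty\le\eta|F|/2\}$$
has measure at least $|F|/2$. Define
$$\theta_k(t)=\frac{|F_k\cap\,]t,T[\,|}{|F_k|}.$$
This Lipschitz function has values in $[0,1]$, equals $1$ on $[0,\tau]$ and vanishes at $T$. Its derivative vanishes a.e. outside $F_k$ and satisfies $|\dot\theta_k|\le2/|F|$. Consider the control
$$v_k=\tfrac12\big(u^*+\dot\theta_kw_k\big)+\tfrac12\big((1-\theta_k)\bar u+\theta_ku_k'\big). \tag{17}$$
The first bracket belongs to $U_{ad}$ because $\|\dot\theta_kw_k(t)\|_\infty\le\eta$ on $F_k$. The second belongs to $U_{ad}$ by (16). Since $L(\theta_kw_k)=\theta_ke_k'+\dot\theta_kw_k$,
$$\mathcal Tv_k=\tfrac12\mathcal Tu^*+\tfrac12\big((1-\theta_k)\bar y+\theta_k\mathcal Tu_k'\big).$$
By (16) this state lies in $G$. Its final value is the optimal one, as $\theta_k(T)=0$. Thus $\{v_k\}$ is a bounded sequence in $U^*$.

Because $\|\dot\theta_kw_k\|\to0$, we have
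$$2\langle e_k,v_k\rangle=\langle e_k,\theta_ke_k\rangle+o(1)\ge\int_0^\tau\|e_k(t)\|_2^2\,dt+o(1).$$
Lemma 4.4 completes the proof. □

**THEOREM 4.2** *Let Assumption 2.1 and (9) hold, and let the constraints be local in time. Suppose that, for a.e. $t$, the set $C(t)$ is rotund and contained in $\{v:\|v\|_2\le m(t)\}$, where $m\in L_2(0,T)$. Then, for every $u^0\in U_{ad}$,*
$$\|u_k-\bar u\|+\|y_k-\bar y\|_Y\to0,$$
*where $(\bar y,\bar u)$ is an optimal process. In particular, this holds for*
$$U_{ad}=\{u:\|u(t)\|_q\le M(t)\text{ a.e.}\},\qquad 2\le q<\infty,\quad 0\le M\in L_2(0,T).$$

**Proof** Since $\|e_k(t)\|_2\le2m(t)$, Theorem 4.1 gives $\int_0^{\tau^*}\|e_k(t)\|_2^2dt\to0$. Suppose that, along a subsequence,
$$\int_{\tau^*}^T\|e_k(t)\|_2^2\,dt\ge\delta>0. \tag{18}$$
By Mazur's lemma, there are finite convex combinations $\sum_k\alpha_{lk}e_k$ of this subsequence which tend to zero as $l\to\infty$, both in $U$ and for a.e. $t$.

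By the definition of $\tau^*$ and rotundity, $\bar u(t)$ is a denting point of $C(t)$ for a.e. $t>\tau^*$. Fix such a $t$ at which the combinations converge and all $u_k(t)$ lie in $C(t)$. For $\varepsilon>0$, let $p_l$ be the sum of the weights $\alpha_{lk}$ with $\|e_k(t)\|_2\ge\varepsilon$.

Assume that $p_l\to p>0$ along a subsequence. By weak compactness of $C(t)$, we then have $\bar u(t)=pv_1+(1-p)v_2$, where $v_2\in C(t)$ and $v_1$ lies in the closed convex hull of $\{v\in C(t):\|v-\bar u(t)\|_2\ge\varepsilon\}$. Since $\bar u(t)$ is extreme, $v_1=\bar u(t)$. This is impossible for a denting point.

Hence $p_l\to0$ for each $\varepsilon$, and therefore $\sum_k\alpha_{lk}\|e_k(t)\|_2^2\to0$. These sums are bounded by $4m(t)^2$, so their integrals over $]\tau^*,T[$ tend to zero. This contradicts (18). □

To obtain a rate we need an estimate of a state near the final time.

**LEMMA 4.5** *Let $2\le q\le\infty$, and let $f$ range over a bounded set of functions, in the sense that $\|f(t)\|_q\le M$ a.e. Then $w=\mathcal Tf$ satisfies*
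$$\|w(t)\|_q\le c_1\big(\|w(T)\|_q+T-t\big)\qquad(0\le t\le T),$$
*with $c_1$ independent of $f$.*

**Proof** Let $B$ be the operator (2) with its coefficients frozen at $t=T$, under Dirichlet conditions. The semigroup $P(s)=e^{-sB}$ is analytic in $L_q(\Omega)$, also for $q=\infty$ (Lunardi, 1995, Section 3.1). Thus $P(s)$ and $s^2B^2P(s)$ are bounded in $L_q(\Omega)$ on bounded intervals. Writing $(I-P(s))^2P(\tau)$ as the integral of $B^2P(\tau+s_1+s_2)$ over $[0,s]^2$, we get
$$\|(I-P(s))^2P(\tau)\|_{L_q\to L_q}\le c\min\{1,s^2/\tau^2\}. \tag{19}$$

If $q<\infty$, put $p=q$ and $\pi(\tau)=1$. If $q=\infty$, put $p=3$ and $\pi(\tau)=\tau^{-1/2}$. In both cases $\|P(\tau)\|_{L_p\to L_q}\le c\pi(\tau)$, by (5) for the operator $B$, and $\pi\in L_{p/(p-1)}(0,T)$.

We have $\partial w/\partial t+Bw=f+g$ with $g=(B-A)w$. By (F1) and the smoothness of the coefficients,
$$\|g(t)\|_p\le(T-t)\phi(t),\qquad\|\phi\|_{L_p(0,T)}\le c.$$
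Put $s=T-t$ and use the identity
$$w(t)=(2I-P(s))P(s)w(t)+(I-P(s))^2w(t).$$
Duhamel's formula on $[t,T]$ and Hölder's inequality give
$$\|P(s)w(t)-w(T)\|_q\le cs+cs\int_0^s\pi(\tau)\phi(T-\tau)\,d\tau\le cs.$$
Duhamel's formula on $[0,t]$, the splitting $P(\tau)=P(\tau/2)^2$ and (19) give
$$\|(I-P(s))^2w(t)\|_q\le c\int_0^t\min\{1,s^2/\tau^2\}\big(1+(s+\tau)\pi(\tau)\phi(t-\tau)\big)\,d\tau\le cs.$$
Here we used $(s+\tau)\min\{1,s^2/\tau^2\}\le2s$. The two estimates prove the lemma. □

**THEOREM 4.3** *Let Assumption 2.1 and (9) hold, and let the constraints be local in time. Let $2\le q\le\infty$, and suppose that $\|u(t)\|_q\le M$ a.e. for all $u\in U_{ad}$, with a constant $M$. Assume that there are $u^*\in U^*$, $\eta>0$ and $t_0\in[0,T[$ such that, for a.e. $t>t_0$,*
$$u^*(t)+h\in C(t)\quad\text{whenever }\|h\|_q\le\eta. \tag{20}$$
*Then, with some $\kappa>0$ depending only on the problem,*
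$$\|z_k-\bar z\|_\Xi\le c\,\omega_k^\kappa,\qquad\omega_k=\frac1k+\sum_{j>k/2}\gamma_j. \tag{21}$$
*In particular, the error is $O(k^{-\kappa})$ if $\gamma_k=O(k^{-2})$.*

**Proof** We first show that, for some $\kappa\in]0,1/2]$ and all feasible $u$,
$$\operatorname{dist}(u,U^*)\le c\,(J(u)-J^*)^{2\kappa}. \tag{22}$$
Put $w=\mathcal T(u-u^*)$ and $\rho=\|w(T)\|_q$. If $\rho=0$, then $u\in U^*$. Otherwise Lemma 4.5 gives $\|w(t)\|_q\le c_1(\rho+T-t)$. With $\kappa_0=\min\{\eta/c_1,1/4\}$ define
$$\theta(t)=\Big(\frac{\rho}{\rho+T-\max\{t,t_0\}}\Big)^{\kappa_0},\qquad v=(1-\theta)u+\theta\Big(u^*-\frac{\dot\theta}{\theta}w\Big).$$
The function $(\dot\theta/\theta)w$ vanishes for $t<t_0$ and has $L_q$-norm at most $\eta$ for $t>t_0$. So $v\in U_{ad}$ by (20). Furthermore, $\mathcal Tv=(1-\theta)\mathcal Tu+\theta\mathcal Tu^*\in G$ and $\theta(T)=1$. Hence $v\in U^*$, and
$$\|v-u\|\le c\|\theta\|_{L_2(0,T)}\le c\rho^{\kappa_0}.$$
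By (F2), (6) and (4), $\rho$ is bounded by a constant times a fixed positive power of $J(u)-J^*$. This proves (22).

Since $\sum\Delta_j<\infty$, there is $j\in]k/2,k]$ with $\Delta_j\le c/k$. By (15), $J(u_j')-J^*\le c\omega_k^{1/2}$. Then (22) and (15) give $v\in U^*$ with $\|u_j-v\|\le c\omega_k^\kappa$. As $U^*$ is bounded, (14) yields $\|u_m-v\|\le c\omega_k^\kappa$ for all $m\ge j$. The same bound holds for the weak limit $\bar u$. Thus $\|u_k-\bar u\|\le c\omega_k^\kappa$, and (15) gives the estimate for the states. □

### 4.2. The case of pointwise bounds on the control

Now let
$$U_{ad}=\{u\in U:a\le u\le b\ \text{ a.e. in }Q\}, \tag{23}$$
with measurable, possibly infinite, bounds $a\le b$. Controls acting on a subdomain are included by taking $a=b=0$ outside it.

On each of the sets $\{\bar u=a\}$ and $\{\bar u=b\}$ the functions $e_k$ have a fixed sign. So weak convergence implies $L_1$-convergence there, and it remains to study
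$$E_0=\{(x,t)\in Q:a<\bar u<b\}.$$
Suppose that $E_0$ is covered, up to a null set, by countably many sets on which $e_k\to0$ in $L_1$. Then $e_k\to0$ in measure on $Q$. Being bounded in $U$, the sequence tends to zero in $L_p(Q)$ for $p<2$. If $b-a\in L_2(Q)$, it tends to zero in $U$ by dominated convergence. Both theorems of this subsection are proved by finding such a covering.

The first one uses null controllability from measurable sets:

**(N)** For $0\le t_1<t_2\le T$ and each $E\subset\Omega\times]t_1,t_2[$ of positive measure there is $c_E$ with the following property. Every state $\zeta\in L_2(\Omega)$ at time $t_1$ can be steered to zero at time $t_2$ by a control $g$ which vanishes outside $E$ and satisfies $|g|\le c_E\|\zeta\|_2$.

By duality, (N) follows from the inequality $\|p(t_1)\|_2\le c_E\int_E|p|\,dx\,dt$ for the solutions $p$ of the homogeneous adjoint equation. Burq, Moyano (2023, Theorem 2) prove this inequality for the operators $\varrho^{-1}\operatorname{div}(\varrho\,\mathbf a\nabla\,\cdot)$, with a symmetric positive definite Lipschitz matrix $\mathbf a(x)$ and a positive Lipschitz density $\varrho(x)$.

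Consequently, *(N) holds whenever the coefficients of $A$ do not depend on $t$ and $a_{ij}=a_{ji}$.* Indeed, the solution of $A\varphi=0$, $\varphi|_{\partial\Omega}=1$, is positive and of class $C^1$ on $\bar\Omega$, and division of the state by $\varphi$ leads to the above form with $\varrho=\varphi^2$. This device is used in Le Balc'h, Martin (2024). For $A=-\Delta+a_0(x,t)$ the inequality is Theorem 1.1 of the preprint Wang, Zhang (2026).

We call an open interval $I\subset]0,T[$ *slack* if there are $u^*\in U^*$ and $\eta>0$ such that $\mathcal Tu^*+w\in G$ for all $w\in Y$ with $w(t)=0$ for $t\notin I$ and $|Lw|\le\eta$.

**THEOREM 4.4** *Let Assumption 2.1, (9), (23) and (N) hold, and let almost every $t\in]0,T[$ lie in a slack interval. Then $u_k\to\bar u$ in $L_p(Q)$ for $1\le p<2$. If $b-a\in L_2(Q)$, then $z_k\to\bar z$ in the norm of $\Xi$.*

The condition on slack intervals holds if $G=Y$, or if the state is constrained at finitely many instants only. Under (S2) it holds if some optimal state touches the bounds only at a null set of times.

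**Proof** Let $I=]t_1,t_2[$ be slack, with associated control $u^*$. For $\varepsilon>0$ and $\tau\in I$ put
$$E=\{(x,t):t\in I,\ a+\varepsilon\le\bar u\le b-\varepsilon\},\qquad E^-=E\cap\{t<\tau\},\qquad E^+=E\cap\{t>\tau\}.$$
Countably many slack intervals cover almost all of $]0,T[$. Taking $\varepsilon$ and $\tau$ rational, we see that countably many sets $E^-$ with $|E^+|>0$ cover $E_0$ up to a null set.

Fix such a set, and suppose that $\int_{E^-}|e_k|\ge\delta>0$ along a subsequence. Let $h_k=\operatorname{sign}e_k$ on $E^-$ and $h_k=0$ elsewhere. The states $\zeta_k=(\mathcal Th_k)(\tau)$ are bounded in $H_0^1(\Omega)$. Passing to a further subsequence, we have $\zeta_k\to\zeta$ in $L_2(\Omega)$.

Apply (N) on $]\tau,t_2[$, with the set $E^+$, to $\zeta$ and to $\zeta_k-\zeta$, and add the two controls. This gives a uniformly convergent sequence of controls $g_k$, vanishing outside $E^+$, such that $\mathcal T(h_k+g_k)$ vanishes for $t\notin I$.

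For a small $\sigma>0$, independent of $k$, we have
$$\bar u+\sigma(h_k+g_k)\in U_{ad},\qquad \mathcal Tu^*+\sigma\mathcal T(h_k+g_k)\in G.$$
Hence $v_k=\frac12\big(u^*+\bar u+\sigma(h_k+g_k)\big)$ is feasible. It has the optimal final state, so $v_k\in U^*$. Since $\{g_k\}$ converges in norm,
$$2\langle e_k,v_k\rangle=\sigma\int_{E^-}|e_k|\,dx\,dt+o(1).$$
This contradicts Lemma 4.4. □

We turn to pointwise state constraints which may be active at all times. Property (N) is no longer needed. In the rest of this subsection (S2) holds and $a,b\in L_\infty(Q)$.

An open set $D\subset Q$ is called *free* if some $u^\circ\in U^*$ satisfies $a+\eta\le u^\circ\le b-\eta$ a.e. in $D$, with some $\eta>0$. The next lemma produces free sets from merely measurable ones.

**LEMMA 4.6** *Let $u\in U^*$, $\eta>0$, and let $D\subset Q$ be an open set in which*
$$\psi_1+\eta\le\mathcal Tu\le\psi_2-\eta,\qquad u\le b-\eta.$$
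*Let $N\subset D$ have positive measure, with $u\ge a+\eta$ on $N$. Then $N$ meets some free set in a set of positive measure. The same is true if $u\ge a+\eta$ in $D$ and $u\le b-\eta$ on $N$.*

**Proof** The second statement follows from the first by a change of signs.

Choose $(x_0,t_0)\in D$ all of whose neighbourhoods meet $N$ in positive measure. Let $D'=B\times]t_1,t_2[$, with a ball $B$, be a neighbourhood of this point whose closure lies in $D$. For small $\rho$ put
$$R_\rho=\{|x-x_0|<\rho,\ |t-t_0|<\rho^2\},\qquad N_\rho=N\cap R_\rho,\qquad f=\frac{\mathbf 1_{N_\rho}}{|N_\rho|},\qquad g=\mathcal Tf.$$
By (F2), $g$ and its spatial gradient are continuous. By (5), $g\ge0$, and $g\le c_2$ on $\partial D'$ with $c_2$ independent of small $\rho$.

Take $\phi\in C_0^\infty(R_{2\rho})$ with $\phi=1$ on $R_\rho$ and $|L^*\phi|\le c\rho^{-2}$, where $L^*$ is the formal adjoint of $L$. Then
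$$1=\langle f,\phi\rangle=\langle g,L^*\phi\rangle\le c\rho^n\sup_{D'}g.$$
Put $c_3=(c_2+1)/t_1$ and $v=g-c_3t$. Then $v\le-1$ on $\partial D'$, and we can fix $\rho$ so small that $v$ is positive somewhere in $D'$. Also $Lv\le f-c_3$, because $a_0\ge0$.

Let $w=v_+^3$ in $D'$ and $w=0$ elsewhere, where $v_+=\max\{v,0\}$. Then $w\in Y$ has compact support in $D'$, and $Lw$ is bounded. In $D'$,
$$Lw=3v_+^2Lv-6v_+\sum_{i,j}a_{ij}\frac{\partial v}{\partial x_i}\frac{\partial v}{\partial x_j}-2a_0v_+^3\le3v_+^2(f-c_3). \tag{24}$$
If $v\le0$ a.e. on $N_\rho$, then $Lw\le0$, and (5) gives $w\le0$, which is false. So, for some $\varepsilon>0$, the open set $D_\varepsilon=D'\cap\{v>\varepsilon\}$ meets $N$ in positive measure.

Choose $\sigma>0$ with $\sigma|Lw|\le\eta/2$ and $\sigma w\le\eta$, and put $u^\circ=u-\sigma Lw$. Its state $\mathcal Tu-\sigma w$ lies in $G$ and has the optimal final value. Outside $D'$ the control is unchanged. Moreover, using (24) for the last inequality,
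$$u^\circ\le b-\eta/2\ \text{ in }D,\qquad u^\circ\ge a+\eta/2\ \text{ on }N,\qquad u^\circ\ge a+3\sigma c_3v_+^2\ \text{ in }D'\setminus N.$$
Thus $u^\circ\in U^*$, and $D_\varepsilon$ is free. □

**THEOREM 4.5** *Let Assumption 2.1 hold with (S2), and let (9) and (23) hold with $a,b\in L_\infty(Q)$. Suppose that $a$, $b$ and at least one optimal control $u^*$ have representatives which are continuous at almost every point of $Q$. Then $z_k\to\bar z$ in the norm of $\Xi$, for every $u^0\in U_{ad}$.*

The limit $\bar u$ may differ from $u^*$, and no continuity is assumed of it.

**Proof** Let $D$ be free, with associated control $u^\circ$, and let $\theta\in C_0^\infty(D)$, $0\le\theta\le1$. Then $L(\theta w_k)=\theta e_k'+g_k$, where $g_k$ is a linear combination of $w_k$ and its first spatial derivatives, with bounded coefficients vanishing outside $D$.

The functions $e_k'$ are uniformly bounded and tend weakly to zero. By (F2), $g_k\to0$ uniformly. As for (17), it follows that
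$$v_k=\tfrac12(u^\circ+g_k)+\tfrac12\big((1-\theta)\bar u+\theta u_k'\big)\in U^*$$
for large $k$; here we use that all constraints are pointwise. Lemma 4.4 gives $\langle e_k,\theta e_k\rangle\to0$.

Thus $e_k\to0$ locally in $L_2$ on the union $\mathcal F$ of all free sets. It remains to show that $N_0=E_0\setminus\mathcal F$ is a null set.

Assume the contrary. After removing a null set, we may suppose that at each point of $N_0$ the functions $a,b,u^*$ are continuous and $a\le u^*\le b$. If $a<u^*<b$ at such a point, a neighbourhood of it would be free. Hence $u^*\in\{a,b\}$ on $N_0$, and in particular $u^*\ne\bar u$ there.

Let $y^*=\mathcal Tu^*$. The weak derivatives of a Sobolev function vanish a.e. on its zero set. Applying this to $y^*-\bar y$ and then to its spatial derivatives, we find that $u^*=\bar u$ a.e. on $\{y^*=\bar y\}$. So $y^*\ne\bar y$ a.e. on $N_0$. The optimal control $u=(u^*+\bar u)/2$ therefore satisfies $\psi_1<\mathcal Tu<\psi_2$ a.e. on $N_0$.

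By symmetry we may assume that $N_1=N_0\cap\{u^*=a\}$ has positive measure. The state $\mathcal Tu$ is continuous, $b-u\ge(b-u^*)/2$, and $b-u^*>0$ on $N_1$. Consequently almost every point of $N_1$ has a neighbourhood $D$ satisfying the hypotheses of Lemma 4.6 with some $\eta>0$. Countably many of these neighbourhoods suffice to cover those points, so one of them meets $N_1$ in positive measure.

Since $u>a$ on $N_1$, the set $N=N_1\cap D\cap\{u\ge a+\eta\}$ has positive measure after $\eta$ is decreased. By Lemma 4.6 it meets $\mathcal F$, contrary to the definition of $N_0$. □

### 4.3. Two cases of merely weak convergence

**PROPOSITION 4.1** *Let $A=-\Delta$ and $y_d=0$. In each of the following classes there are a solvable problem with (S1) and a run of the RP-method with (9) for which $\{u_k\}$ does not converge in norm:*

*(a) $G=Y$, and $U_{ad}$ is of the form (16) with uniformly bounded sets $C(t)$;*

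*(b) $U_{ad}=\{u:\|u(t)\|_2\le M\text{ a.e.}\}$, and $G$ is closed and convex.*

**Proof** By Güler (1991), there is a proper closed convex function $f$ on $\ell_2$ with $\min f=0$ and a proximal sequence,
$$x_{k-1}-x_k\in\partial f(x_k),$$
which converges weakly but not in norm. The values $s_k=f(x_k)$ decrease to zero. They are positive, since otherwise the sequence would become stationary. In $\mathbb R\times\ell_2$ put $\xi_k=(s_k,x_k)$ and $\nu_k=(-1,x_{k-1}-x_k)$. The subgradient inequality reads
$$(\nu_k,\xi_j-\xi_k)\le0\qquad\text{for all }j,k. \tag{25}$$

Let $\varphi_0,\varphi_1,\dots$ be an orthonormal basis of Dirichlet eigenfunctions, with eigenvalues $\lambda_j$. For $j\ge1$ choose a step function $\alpha_j$ with values $\pm1$ such that $\int_0^T\alpha_j(t)e^{(\lambda_0+\lambda_j)t}dt=0$. Define
$$\Lambda(t)(s,x)=e^{-\lambda_0(T-t)}\Big(s\varphi_0+\sum_{j\ge1}\alpha_j(t)x^{(j)}\varphi_j\Big),\qquad m_0=\int_0^Te^{-2\lambda_0(T-t)}dt.$$
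Each $\Lambda(t)$ is a multiple of an isometry, and $\|\Lambda\xi\|^2=m_0(\xi,\xi)$. Hence the controls $u_k=\Lambda\xi_k$ do not converge in norm. Discarding finitely many terms, we assume $m_0s_0\le1$.

By the choice of $\alpha_j$, we have $(\mathcal Tu_k)(T)=m_0s_k\varphi_0$ and $\nabla J(u_k)=2m_0s_k\Lambda(1,0)$. Put
$$\chi_k=\frac{2m_0s_k}{1+s_{k-1}-s_k}\in\,]0,2],\qquad\Phi_k(u)=J(u)+\frac{\chi_k}2\|u-u_{k-1}\|^2.$$
A direct calculation gives $\nabla\Phi_k(u_k)=-\chi_k\Lambda\nu_k$. Thus $u_k$ minimizes $\Phi_k$ on the half-space
$$H_k=\{u\in U:\langle\Lambda\nu_k,u-u_k\rangle\le0\}.$$

For (a), let $C(t)$ be the image under $\Lambda(t)$ of the closed convex hull of $\{\xi_j\}$. For (b), let $G=\mathcal T(\bigcap_kH_k)$, and take $M$ so large that all $u_k$ lie in $U_{ad}$ and $m_0(M+(\nu_k,\xi_k))\ge1$ for all $k$. Then $\tilde u=\Lambda(M,0)$ satisfies (S1), because $\{\nu_k\}$ is bounded.

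In both cases $U_{ad}$ is bounded. By (25), the feasible set contains every $u_j$ and is contained in every $H_k$. So (P) is solvable, and $u_k$ minimizes $\Phi_k$ on the feasible set.

Fix $k$, and let $(y_r,u_r)$ minimize $J_r+\frac{\chi_k}2\|u-u_{k-1}\|^2$ on $G\times U_{ad}$. The minimal value is at most $\Phi_k(u_k)$, so $\|Ly_r-u_r\|\to0$ as $r\to0$. The feasible controls $u_r'$ of Lemma 4.1 therefore satisfy $\|u_r'-u_r\|\to0$ and $\limsup\Phi_k(u_r')\le\Phi_k(u_k)$. By strong convexity of $\Phi_k$, we get $(y_r,u_r)\to(\mathcal Tu_k,u_k)$.

Choose $r_k\le2^{-k-1}\chi_k$ so small that the distance between these two pairs is at most $2^{-k}$. Put $\epsilon_k=2^{-k}\chi_k$ and $\delta_k=\operatorname{diam}U_{ad}$. Then $z_k=(\mathcal Tu_k,u_k)$ is a run of the RP-method with $s(i)=1$, and (9) holds. □

**REMARK 4.1** By (a), rotundity cannot be omitted from Theorem 4.2. By (b), locality in time of the state constraints cannot be omitted either.

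**REMARK 4.2** We do not know whether the continuity assumption in Theorem 4.5 is needed. For unbounded control sets, Theorems 4.1 and 4.4 give norm convergence only before the time $\tau^*$, or in $L_p(Q)$ with $p<2$. The question raised in KT of which optimal process the method selects is not settled here.
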